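\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\mbf}[1]{\boldsymbol{#1}}

\title{Quiz Show Games: \\ Short Proofs of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the quiz show games of Yao, Lidbetter and Baykal-G\"ursoy, a contestant orders a set of questions and a host divides prize money among them. With separate budgets for main and consolation prizes, this leads to a game between the base of a polymatroid and a sum of two simplices with positive weights. The main theorem of their July 2026 paper gives the host an explicit equalizing strategy, which is optimal provided that a certain vector lies in the base. We prove this theorem in a few lines and with no lemmas, by observing that a segment in the plane crosses the diagonal. We also give short proofs of their solutions for fixed consolation prizes and for a large main prize. Finally, we use the same crossing argument to obtain the value and an optimal host strategy with at most two positive levels for all positive weights. That result is due to the same authors, in a revision of their paper.
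\end{abstract}

\section{Introduction}

In \cite{yao2026a}, a sequencing problem of \cite{kadane1969} was turned into a zero-sum game. A contestant attempts questions one at a time, collecting a {\em main prize} for each correct answer. Her first wrong answer earns a {\em consolation prize} and ends the show. She picks the order of the questions, and a host, who wants her to win as little as possible, picks the prizes. The model describes searches that may be cut short, such as a reconnaissance flight, when the event that stops the search also yields information.

The purpose of this paper is to simplify the analysis of these games. The results are due to Yao, Lidbetter and Baykal-G\"ursoy, and our contribution lies in the proofs.

\subsection{Problem Definitions and Main Results}

The set of questions is $V=\{1,\ldots,n\}$. Question $i$ is answered correctly with probability $\alpha_i\in(0,1)$, independently of the others. It carries a main prize $r_i\ge0$ and a consolation prize $r'_i\ge0$. The players move simultaneously, and the payoff is the contestant's expected winnings.

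There are three variants. In the first, $\mbf r'$ is given and the host chooses $\mbf r$ with total $M>0$. In the second, he pays for all the prizes from one budget; this reduces to a known game, and we do not discuss it. In the third, he chooses $\mbf r$ with total $M>0$ and $\mbf r'$ with total $C>0$.

Our principal target is Theorem~4 of \cite{yao2026a}, which is also Theorem~\ref{thm:main} here. It concerns a generalization of the third variant, defined by two positive weight vectors. It gives an equalizing strategy for the host, and shows that this strategy is optimal whenever an explicit vector $\mbf x^k$ is feasible for the contestant. The original proof writes down two prize distributions, verifies them coordinate by coordinate, and then applies an inequality from a lemma describing the host's strategy polytope. In our proof, a single equation in $\mathbb R^2$ gives both distributions and the constant in the theorem. The contestant's guarantee follows on writing each coordinate of $\mbf x^k$ as a maximum of two numbers. This proof is in Section~\ref{sec:third} and can be read independently of the earlier sections.

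In Section~\ref{sec:first} we reprove the other theorem of that paper, the solution of the first variant. One identity from that proof also gives its Corollary~5, which solves the third variant when $M/C$ exceeds an explicit threshold.

A November 2026 revision \citep{yao2026b} solves the general game without the condition on $\mbf x^k$. It reduces the contestant's problem to one dimension, constructs a two-level strategy for the host, and recovers the equalizing equilibria as a corollary. Our proof of Theorem~\ref{thm:main} needs none of these steps. In Theorem~\ref{thm:general} we show that it extends to give the general value and a two-level strategy. For the third variant, we know the revision only through the outline in its introduction. Our detailed comparison is therefore with the July text, and we claim no priority for Theorem~\ref{thm:general} or its proof.

\section{Previous Work}

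We record here the sources of the ideas that we use.

\subsection{Quiz Show Problems}

For known prizes, \cite{kadane1969} showed that the contestant should take the questions in non-increasing order of the index
\begin{equation}\label{eq:index}
y_i=\frac{r_i}{o_i}+r'_i, \qquad\text{where } o_i=\frac{1-\alpha_i}{\alpha_i}
\end{equation}
is the odds of a wrong answer. We include a proof in Lemma~\ref{lem:index}.

\subsection{A Polymatroid Game}\label{sec:poly}

Write $x(S)=\sum_{i\in S}x_i$, and let $\mbf 1_S$ be the indicator vector of $S\subseteq V$. Let $f:2^V\to\mathbb R_+$ be non-decreasing and submodular with $f(\emptyset)=0$. Its polymatroid and base are
\begin{align*}
\mathcal P(f)&=\{\mbf x\in\mathbb R^n_+ : x(S)\le f(S)\text{ for all }S\subseteq V\},\\
\mathcal B(f)&=\{\mbf x\in\mathcal P(f): x(V)=f(V)\}.
\end{align*}
By \cite{edmonds1970}, $\mathcal B(f)$ is the convex hull of the vectors $\mbf x^\sigma$, one for each ordering $\sigma$ of $V$, given by $x^\sigma_i=f(S\cup\{i\})-f(S)$, where $S$ is the set of predecessors of $i$.

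\cite{hellerstein2023} solved the game in which $\mathcal B(f)$ is played against one weighted simplex, a case of a problem of \cite{fujishige1980}. There the minimizer plays a multiple of one indicator vector. With two simplices, we will combine two such vectors.

\subsection{Other Relevant Work}

Our crossing argument is borrowed from fair division. The Adjusted Winner procedure of \cite{brams1996} sorts goods by the ratio of two agents' valuations and cuts the list where their totals agree; see \cite{aziz2015} for this description. Here the two budgets play the part of the agents. The pointwise maximum of weighted valuations is likewise a familiar tool in optimal partitioning \citep{dubins1961,legut1988}.

With no consolation prizes, the quiz show game is the one-target search and rescue game of \cite{lidbetter2020}, where the first location is already chosen with probability proportional to $o_i$. Cyclic orders with a random starting point appear in \cite{condon2009}. The cyclic strategy of Section~\ref{sec:first} is that of \cite{yao2026a}, and the water-filling view of the host's strategy appears in \cite{yao2026b}.

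\section{Strategies and Payoffs}\label{sec:payoffs}

Imagine that the set $W$ of questions the contestant would get wrong is drawn before the show and kept secret. It meets a set $S$ with probability
\[
g(S)=1-\prod_{i\in S}\alpha_i .
\]
For a pure or mixed strategy of the contestant, let $x_i$ be the probability that $i$ is the first member of $W$ in her ordering. An ordering $\sigma$ gives the vector $\mbf x^\sigma$ of Subsection~\ref{sec:poly} with $f=g$. Her mixed strategies therefore correspond to the points of $\mathcal B(g)$, as in \cite{agnetis2009}.

She wins $r'_i$ with probability $x_i$ and $r_i$ with probability $x_i/o_i$. Hence the payoff is $\mbf x^T\mbf y$, with $\mbf y$ given by~(\ref{eq:index}).

\begin{lemma}[Kadane]\label{lem:index}
Every ordering along which $y_i$ is non-increasing is a best response to $\mbf y$.
\end{lemma}
\begin{proof}
The payoff $\mbf x^T\mbf y$ is the expected index of the first member of $W$, counted as $0$ if $W$ is empty. Such an ordering selects the largest index in $W$, whatever $W$ may be.
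\end{proof}

\section{Fixed Consolation Prizes}\label{sec:first}

Let $L=\{1,\ldots,N\}$ for some $N\in V$, and put $\beta=\prod_{j>N}\alpha_j$. The {\em cyclic strategy on $L$} picks $i\in L$ with probability $o_i/o(L)$ and uses the ordering
\[
\sigma_i=(n,n-1,\ldots,N+1,\ i,i+1,\ldots,N,1,\ldots,i-1).
\]

\begin{lemma}\label{lem:cyclic}
The cyclic strategy on $L$ wins the main prize of each $j\in L$ with the same probability $\beta g(L)/o(L)$.
\end{lemma}
\begin{proof}
Arrange $L$ in a circle. Since $o_i\alpha_i=1-\alpha_i$, the probability is
\[
\frac{\beta}{o(L)}\sum_{i\in L}(1-\alpha_i)\,\alpha_{i+1}\cdots\alpha_j ,
\]
where $\alpha_{i+1}\cdots\alpha_j$ runs round the circle and is empty for $i=j$. Term $i$ of the sum is the probability that $i$ is the first member of $W$ met on walking backwards round the circle, starting at $j$. So the sum is the probability $g(L)$ that $W$ meets $L$.
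\end{proof}

The next result is Theorem~1 of \cite{yao2026a}, in whose notation $r'_i=Cq'_i$ and $r^*_i=Mq^*_i$. As in the revision, ties and zero consolation prizes are allowed.

\begin{theorem}\label{thm:first}
Consider the first variant, with $r'_1\le\cdots\le r'_n$. Let $N$ be the largest $m\in V$ with $\sum_{j<m}o_j(r'_m-r'_j)\le M$, let $L=\{1,\ldots,N\}$, and put
\[
z=\frac{M+\sum_{j\in L}o_jr'_j}{o(L)} .
\]
The cyclic strategy on $L$ is optimal for the contestant. The allocation with $r^*_i=o_i(z-r'_i)$ on $L$ and $r^*_i=0$ elsewhere is optimal for the host. The value is
\[
v=z\beta g(L)+\sum_{j>N}r'_j(1-\alpha_j)\prod_{i>j}\alpha_i .
\]
\end{theorem}
\begin{proof}
The increasing function $t\mapsto\sum_{j\in L}o_j(t-r'_j)$ equals $M$ at $t=z$. So the choice of $N$ says that $r'_N\le z$, and that $z<r'_{N+1}$ if $N<n$. Thus $\mbf r^*$ is a feasible allocation, and its indices are $y^*_i=\max\{z,r'_i\}$.

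These indices are non-increasing along every $\sigma_i$, so the cyclic strategy is a best response to $\mbf r^*$ by Lemma~\ref{lem:index}. Conversely, the cyclic strategy wins all main prizes in $L$ with equal probability by Lemma~\ref{lem:cyclic}. It wins the others at least as often, since their questions come earlier. The host cannot affect the consolation winnings, so every allocation supported on $L$, including $\mbf r^*$, is a best response. Hence both strategies are optimal.

The value is the expected index of the first wrong answer. That answer falls in $L$ with probability $\beta g(L)$, and at $j>N$ with probability $(1-\alpha_j)\prod_{i>j}\alpha_i$. This gives $v$.
\end{proof}

\section{Fixed Main and Consolation Prize Money}\label{sec:third}

\subsection{General Model Definition}

Let $f$ be non-decreasing and submodular with $f(\emptyset)=0$, and let $\mbf a,\mbf b\in\mathbb R^n$ have positive entries. (Positivity is implicit in the original theorem, which involves their reciprocals.) Player~1, the maximizer, chooses $\mbf x\in\mathcal B(f)$. Player~2 chooses $(i,j)\in V^2$ and pays $a_ix_i+b_jx_j$. His mixed strategies correspond to the points $\mbf y\in\Delta(\mbf a)+\Delta(\mbf b)$, where
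\[
\Delta(\mbf a)=\Big\{\mbf y\in\mathbb R^n_+:\sum_{i\in V} y_i/a_i=1\Big\},
\]
and the payoff is then $P(\mbf x,\mbf y)=\mbf x^T\mbf y$. The third variant of the quiz show game is the case $f=g$, $a_i=M/o_i$, $b_i=C$.

\subsection{Results}

\cite{yao2026a} assume that $a_1\le\cdots\le a_n$ and $b_1\ge\cdots\ge b_n$. We need only the weaker condition
\begin{equation}\label{eq:ratio}
a_1/b_1\le\cdots\le a_n/b_n ,
\end{equation}
which can always be arranged by relabeling. For $0\le m\le n$, write
\[
[m]=\{1,\ldots,m\},\qquad A_m=\sum_{i\le m}\frac1{a_i},\qquad B_m=\sum_{i>m}\frac1{b_i}.
\]

\begin{theorem}\label{thm:main}
Let $\mbf a,\mbf b$ be positive and satisfy~(\ref{eq:ratio}). Let $k$ be the least index with $B_k\le A_k$, and put
\[
D=a_kA_k+b_kB_k,\qquad \lambda_k=\frac{a_k+b_k}{D},\qquad v_k=\lambda_kf(V).
\]
Then $\mbf y^k=\lambda_k\mbf 1_V$ is a mixed strategy for Player~2, and $P(\mbf x,\mbf y^k)=v_k$ for every $\mbf x\in\mathcal B(f)$. If the vector
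\[
\mbf x^k=\frac{f(V)}{D}\left(\frac{a_k}{a_1},\ldots,\frac{a_k}{a_k},\frac{b_k}{b_{k+1}},\ldots,\frac{b_k}{b_n}\right)^T
\]
lies in $\mathcal B(f)$, then $\mbf x^k$ and $\mbf y^k$ are optimal and the value is $v_k$.
\end{theorem}
\begin{proof}
Since $A_0=B_n=0$, we have $1\le k\le n$. The non-zero points $(A_{k-1},B_{k-1})$ and $(A_k,B_k)$ of $\mathbb R^2_+$ lie on opposite sides of the diagonal, the second possibly on it. So there are $\mu,\nu\ge0$ with
\begin{equation}\label{eq:cross}
\mu\,(A_{k-1},B_{k-1})+\nu\,(A_k,B_k)=(1,1).
\end{equation}
The two coordinates of~(\ref{eq:cross}) say that
\[
\mu\mbf 1_{[k-1]}+\nu\mbf 1_{[k]}\in\Delta(\mbf a)
\qquad\text{and}\qquad
\mu\mbf 1_{V\setminus[k-1]}+\nu\mbf 1_{V\setminus[k]}\in\Delta(\mbf b),
\]
so the sum $(\mu+\nu)\mbf 1_V$ of these vectors is a mixed strategy. The two points differ by $(1/a_k,-1/b_k)$, so both have scalar product $D$ with $(a_k,b_k)$. Taking this scalar product in~(\ref{eq:cross}) gives $\mu+\nu=\lambda_k$. Thus $\mbf y^k$ is a mixed strategy, and its payoff against any $\mbf x\in\mathcal B(f)$ is $\lambda_kx(V)=v_k$.

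By~(\ref{eq:ratio}), we have $x^k_i=\frac{f(V)}{D}\max\{a_k/a_i,\,b_k/b_i\}$ for every $i$. Hence, for every pure strategy $(i,j)$,
\[
a_ix^k_i+b_jx^k_j\ge\frac{f(V)}{D}(a_k+b_k)=v_k .
\]
So if $\mbf x^k\in\mathcal B(f)$, both $\mbf x^k$ and $\mbf y^k$ guarantee $v_k$.
\end{proof}

\begin{remark}
The two summands of $\mbf y^k$ correspond to the distributions $\mbf q,\mbf q'$ of \cite{yao2026a}. There they are defined by cases in terms of $\lambda_k$, after which two totals, two signs and the $k$th coordinate of the sum are checked. Equation~(\ref{eq:cross}) replaces all of these checks. The original lower bound uses one family of inequalities from the easier direction of their Lemma~3. The maximum formula rests on the same comparison of ratios, but it is applied to pure strategies, so no inequality for $\Delta(\mbf a)+\Delta(\mbf b)$ has to be derived.
\end{remark}

We turn to Corollary~5 of \cite{yao2026a}. Its original proof verifies the constraints defining $\mathcal B(g)$ by showing that an auxiliary set function is monotone. Instead, we recognize $\mbf x^n$ as a strategy we have already met.

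\begin{corollary}\label{cor:big}
Consider the third variant with $\alpha_1\le\cdots\le\alpha_n$, and suppose that $M/C>\sum_{i<n}o_i$. Then $\mbf x^n$ and $\mbf y^n$ are optimal, $\mbf x^n$ is realized by the cyclic strategy on $V$, and the value is $(M+Co_n)\,g(V)/o(V)$.
\end{corollary}
\begin{proof}
The hypothesis says that $A_{n-1}<B_{n-1}$. Since $A_m-B_m$ increases with $m$, we have $k=n$. Then $D=o(V)/o_n$, so $x^n_j=o_j\,g(V)/o(V)$ and $\lambda_n=(M+Co_n)/o(V)$. By Lemma~\ref{lem:cyclic} with $L=V$, the cyclic strategy has $x_j/o_j=g(V)/o(V)$ for all $j$. Its vector is therefore $\mbf x^n$, and Theorem~\ref{thm:main} applies.
\end{proof}

The proof of Theorem~\ref{thm:main} combines two partitions of $V$. If we allow partitions of subsets of $V$, the same argument works whether or not $\mbf x^k$ is feasible. The general solution, including the nested two-level form of Player~2's strategy, is due to \cite{yao2026b}. Nothing above depends on it.

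Call $S$ {\em tight} for $\mbf d\in\mathcal P(f)$ if $d(S)=f(S)$. We use two standard facts. First, a union of tight sets $S,T$ is tight, because
\[
d(S\cup T)\ge f(S)+f(T)-f(S\cap T)\ge f(S\cup T).
\]
Second, some $\mbf x\in\mathcal B(f)$ satisfies $\mbf x\ge\mbf d$. To see this, raise each coordinate in turn as far as $\mathcal P(f)$ permits. Every element then lies in a tight set, so $V$ is tight.

\begin{theorem}\label{thm:general}
Let $\mbf a,\mbf b$ be positive. Choose $u,w\ge0$ to maximize $u+w$ subject to $\mbf d\in\mathcal P(f)$, where $d_i=\max\{u/a_i,w/b_i\}$. Then the value is $u+w$, and every $\mbf x\in\mathcal B(f)$ with $\mbf x\ge\mbf d$ is optimal. Player~2 has an optimal strategy $\mu\mbf 1_S+\nu\mbf 1_U$, where $\mu,\nu\ge0$, the set $U$ is the largest tight set for $\mbf d$, and $S\subseteq U$ is tight.
\end{theorem}
\begin{proof}
The maximum exists by compactness, and any $\mbf x\in\mathcal B(f)$ with $\mbf x\ge\mbf d$ guarantees $a_ix_i+b_jx_j\ge u+w$. It remains to construct Player~2's strategy.

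For disjoint $I,J\subseteq V$, not both empty, put $\mbf c(I,J)=\big(\sum_{i\in I}1/a_i,\ \sum_{j\in J}1/b_j\big)$. The condition $\mbf d\in\mathcal P(f)$ is equivalent to the system
\begin{equation}\label{eq:lp}
(u,w)\cdot\mbf c(I,J)\le f(I\cup J)\quad\text{for all such } I,J,
\end{equation}
because $d(T)$ is the largest left-hand side with $I\cup J=T$. Since $f$ is non-decreasing, replacing a negative variable by $0$ preserves~(\ref{eq:lp}). So our point maximizes $u+w$ over all solutions of~(\ref{eq:lp}) in $\mathbb R^2$.

Call $(I,J)$ {\em active} if it gives equality at this point. For an active pair, $I\cup J$ is tight. Each closed side of the diagonal contains $\mbf c(I,J)$ for some active pair. Otherwise a small step along $(1,-1)$ or $(-1,1)$ would make all of~(\ref{eq:lp}) strict without changing $u+w$, and we could then increase $u+w$.

In particular $U\neq\emptyset$. Since $U$ is tight, it has an active partition $(I',J')$. Choose an active pair $(I,J)$ such that $\mbf c(I,J)$ and $\mbf c(I',J')$ lie on opposite closed sides of the diagonal, and put $S=I\cup J\subseteq U$. As in~(\ref{eq:cross}), there are $\mu,\nu\ge0$ with
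\[
\mu\,\mbf c(I,J)+\nu\,\mbf c(I',J')=(1,1).
\]
Thus $\mu\mbf 1_I+\nu\mbf 1_{I'}\in\Delta(\mbf a)$ and $\mu\mbf 1_J+\nu\mbf 1_{J'}\in\Delta(\mbf b)$, so $\mu\mbf 1_S+\nu\mbf 1_U$ is a mixed strategy. Its payoff against any $\mbf x\in\mathcal B(f)$ is at most $\mu f(S)+\nu f(U)$, which equals $u+w$ because both pairs are active.
\end{proof}

\subsection{Numerical Results}

We illustrate both crossings on an instance from Table~1 of \cite{yao2026a}, with $\mbf\alpha^T=(0.2,0.4,0.9)$ and $M=C=1$. Here $\mbf o^T=(4,3/2,1/9)$, $g(V)=0.928$ and $k=1$. Equation~(\ref{eq:cross}) reads
\[
\tfrac16(0,3)+\tfrac14(4,2)=(1,1),
\]
so $\lambda_1=5/12$ and $v_1\approx0.3867$. The vector $\mbf x^1$ is infeasible, since its third coordinate $0.928/3$ exceeds $g(\{3\})=0.1$.

In Theorem~\ref{thm:general}, the maximum is at $u=0.828/5.5$ and $w=0.1$. The pairs $(\emptyset,\{3\})$ and $(\{1,2\},\{3\})$ are active, and
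\[
\tfrac9{11}(0,1)+\tfrac2{11}\big(\tfrac{11}2,1\big)=(1,1).
\]
So $\mbf y^T=(2/11,2/11,1)$ is optimal and the value is $u+w\approx0.2505$. Both $v_1$ and the value agree with that table.

\section{Conclusion}

With two budgets, the host has two linear constraints to meet. He can meet them by combining two partitions whose vectors lie on opposite sides of the diagonal in $\mathbb R^2$. The contestant protects herself against both budgets by taking a coordinatewise maximum. These two observations are the whole proof of the equalizing strategy theorem, and no description of the host's strategy polytope is required.

\end{document}
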